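\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\Down}{\operatorname{Down}}

\title{A Short Proof of the Time and Space Bounds for\\
Parallel Exact Bayesian Structure Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior probabilities of all edges in a Bayesian network with $n$ nodes
and in-degree at most $d$ can be computed by dynamic programming over subsets.
Chen, Tian, Nikolova and Aluru parallelized this computation on a hypercube of
$2^k$ processors. Their main theorem bounds the time by
$O((d+1)n2^{n-k}+kn(n-k)^d)$ and the space per processor by $O(n2^{n-k})$.
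Here we give a short, self-contained proof of these bounds. It rests on one
observation: the truncated upward zeta transform updates each set only at its
$d+1$ largest elements. The same updates, run backwards, compute both the
downward transform and the final edge sums. One count thus replaces three
separate analyses, and the constants are independent of $d$. Running the
updates backwards also repairs the original algorithm, which as printed does
not meet its time bound for all $k$.
\end{abstract}

\section{Introduction}

A Bayesian network describes the dependencies among $n$ random variables by a
directed acyclic graph (DAG). In \emph{structure discovery}, one averages over
all DAGs to find how probable each edge is given the data. For the order
modular priors of \citet{FK03}, this average can be computed by dynamic
programming (DP). When the in-degree is at most $d$, the algorithm of
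\citet{KS04} treats one edge in $O((d+1)n2^n)$ time, and the forward--backward
algorithm of \citet{K06} treats all $n(n-1)$ edges within the same bound. Both
use truncated forms of the fast zeta transform \citep{Y37}, and both need
$O(n2^n)$ space.

These costs have motivated several parallel algorithms. \citet{T11} and
\citet{N09,N13} parallelized the related DP for finding one optimal network,
the latter by pipelining the subset lattice through a hypercube of processors.
\citet{C14} extended the hypercube approach to structure discovery with their
algorithm ParaREBEL. Their main result (Theorem~5 there) states that on $2^k$
processors, $k<n$, it computes all edge posteriors in
\begin{equation}\label{eq:goal}
\text{time } O\bigl((d+1)n2^{n-k}+kn(n-k)^d\bigr)
\quad\text{and space } O(n2^{n-k}) \text{ per processor.}
\end{equation}
We know of no proof other than theirs.\footnote{We omit a factor $5$ that they
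write inside the $O$. Their abstract drops the factor $n$ from the second
term; we follow the theorem and its derivation.}
It bounds the upward transform by a double sum of binomial coefficients and the
series $\sum_j j^d2^{-j}$. It bounds the downward transform by a second and
longer calculation, ending in an estimate that \citet{K06} derived from the
Chernoff bound. It then accounts separately for $n(n-1)$ global reductions.

In this paper we prove (\ref{eq:goal}) without any of these estimates. First,
we count the additions of the upward transform by set instead of by round: each
set receives at most $d+1$. Second, we obtain the downward transform by
reversing these additions, so it needs no count of its own. Third, we note that
the edge sums form one more downward transform, so no reduction routine is
needed. The last two steps change two subroutines of ParaREBEL, while the
problem, the machine, the data layout and the range of parameters stay the
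same. Some change is unavoidable, because (\ref{eq:goal}) is false for the
pseudocode as printed.

Several ingredients are known. The forward--backward identity is due to
\citet{K06}, the pipelining to \citet{N09}, and the placement of the backward
scores to \citet{C14}. Our upward transform is an in-place form of the one in
\citep{KS04,C14}; see \citet{BHKK08} for other ways of trimming Yates's
algorithm. Reversing a linear program is the classical transposition principle
\citep{B57}, and \citet{K06} already describes the two transforms as dual.
Charging $O(d)$ operations to the first few nonzero bits of an index also
occurs in fast exhaustive search for Boolean polynomials \citep{B10,B22}. Our
contribution is the resulting analysis, and the proof invokes none of these
results.

Section~2 derives the formulas to be evaluated. Section~3 gives the parallel
algorithm and proves (\ref{eq:goal}). Section~4 explains why the printed
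algorithm has to be changed, and concludes.

\section{Exact Bayesian Structure Discovery}

Let $V=\{1,\dots,n\}$ and $d\ge1$. We write $S+j$ for $S\cup\{j\}$ and $S-j$
for $S\setminus\{j\}$. A DAG $G$ is given by its parent sets $G_i$, and a
linear order $\prec$ on $V$ by its predecessor sets $L_i=\{j:j\prec i\}$. In an
order modular model with data $D$,
\begin{equation}\label{eq:model}
P(\prec,G,D)=\prod_{i\in V}q_i(L_i)\,B_i(G_i)
\end{equation}
if $G_i\subseteq L_i$ for all $i$, and $P(\prec,G,D)=0$ otherwise. Here $q_i$
is a factor of the order prior, and $B_i$ is the prior weight of a parent set
times its local marginal likelihood. We set $q_i(S)=B_i(S)=0$ when $i\in S$.
The in-degree bound means that $B_i(S)=0$ when $|S|>d$. We assume $P(D)>0$.

\subsection{Orders as Paths in the Subset Lattice}

The subset lattice has an \emph{arc} $S\to S+j$ for every $S\subseteq V$ and
$j\notin S$. We give this arc the \emph{label} $j$ and the \emph{weight}
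\begin{equation}\label{eq:A}
A_j(S)=q_j(S)\sum_{U\subseteq S}B_j(U).
\end{equation}
The weight of a path is the product of the weights of its arcs. Let $F(S)$ be
the total weight of the paths from $\emptyset$ to $S$, and $H(S)$ that of the
paths from $S$ to $V$. (In the notation of \citet{C14},
$H(S)=R(V\setminus S)$.) Then $F(\emptyset)=H(V)=1$. Splitting off the last or
the first arc gives the remaining values:
\begin{equation}\label{eq:FH}
F(S)=\sum_{j\in S}F(S-j)\,A_j(S-j),\qquad
H(S)=\sum_{j\notin S}A_j(S)\,H(S+j).
\end{equation}
Linear orders correspond bijectively to paths from $\emptyset$ to $V$: the path
of $\prec$ consists of the arcs $L_i\to L_i+i$.

\subsection{Computing the Posteriors of All Edges}

For $v\in V$ and $T\subseteq V$, let $E_v(T)=P(T\subseteq G_v,\,D)$, so that
\begin{equation}\label{eq:post}
P(u\to v\mid D)=E_v(\{u\})/E_v(\emptyset).
\end{equation}
For a fixed order, the sum of (\ref{eq:model}) over all $G$ with
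$T\subseteq G_v$ is
\[
\Bigl(\prod_{i\ne v}A_i(L_i)\Bigr)\,q_v(L_v)\sum_{U:\,T\subseteq U\subseteq L_v}B_v(U).
\]
An order with $L_v=S$ consists of a path from $\emptyset$ to $S$ and a path
from $S+v$ to $V$. Over these orders, the product in parentheses therefore sums
to $F(S)H(S+v)$. Put
\begin{equation}\label{eq:W}
W_v(S)=q_v(S)\,F(S)\,H(S+v),
\end{equation}
which is zero when $v\in S$. Summing over $S$ and exchanging the two sums, we
obtain
\begin{equation}\label{eq:E}
E_v(T)=\sum_{U\supseteq T}B_v(U)\sum_{S\supseteq U}W_v(S).
\end{equation}

\section{Parallel Algorithm}

Let $0\le k<n$, $K=\{1,\dots,k\}$ and $m=n-k$. The $k$-$D$ hypercube has one
processor for each subset of $K$, and two processors are neighbors if their
subsets differ in one element. The processors run synchronously. In unit time,
a processor can perform one operation on words, or send or receive one word
over one link; a word is a number or a subset of $V$. As in \citep{C14},
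evaluating $q_i(S)$ or $B_i(S)$ takes constant time.

All values indexed by $S$ are stored on processor $S\cap K$, the \emph{owner}
of $S$. Each processor owns $2^m$ sets. The two ends of an arc with label $j$
have the same owner if $j>k$, and neighboring owners if $j\le k$. In either
case, an update that involves only these two ends costs their owners $O(1)$
time.

\subsection{Parallel Truncated Zeta Transforms}

\begin{definition}
An arc $S\to S+j$ is \emph{active} if $S$ has at most $d$ elements greater than
$j$, that is, if $j$ is among the $d+1$ largest elements of $S+j$.
\end{definition}

Algorithm~\ref{alg:zeta} adds along the active arcs, forwards or backwards, in
one round per label. Arcs with the same label have no end in common, so the
order of the updates within a round is immaterial.

\begin{algorithm}[ht]
\caption{Truncated zeta transforms on the $k$-$D$ hypercube}
\label{alg:zeta}
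\textbf{Assumption:} for each $j$, every processor has a list of the active
arcs with label $j$ that enter its sets.
\begin{algorithmic}[1]
\Function{Up}{$s$}
  \State $t\gets s$
  \For{$j=1,2,\dots,n$}
    \State \textbf{for} each active arc $S\to S+j$:\quad $t(S+j)\gets t(S+j)+t(S)$
  \EndFor
  \State \Return $t$
\EndFunction
\Function{Down}{$s$}
  \State $t\gets s$
  \For{$j=n,n-1,\dots,1$}
    \State \textbf{for} each active arc $S\to S+j$:\quad $t(S)\gets t(S)+t(S+j)$
  \EndFor
  \State \Return $t$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:zeta}
Both procedures of Algorithm~\ref{alg:zeta} run in time $O((d+1)2^m+km^d)$.
Moreover:
\begin{enumerate}
\item[(a)] if $s$ vanishes on all sets of size greater than $d$, then
$\Up(s)(S)=\sum_{U\subseteq S}s(U)$ for every $S$;
\item[(b)] for arbitrary $s$, we have $\Down(s)(U)=\sum_{S\supseteq U}s(S)$
whenever $|U|\le d$.
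\end{enumerate}
\end{theorem}

\begin{proof}
Call a path, possibly of length zero, a \emph{route} if its arcs are active and
its labels increase. Round $j$ of $\Up$ appends an arc with label $j$ to the
routes counted so far, and round $j$ of $\Down$ prepends one. By induction on
the rounds, $\Up(s)(S)$ has one term $s(U)$ for each route from a set $U$ to
$S$, and $\Down(s)(U)$ has one term $s(S)$ for each route from $U$ to a set
$S$.

A path from $U$ to $S$ exists only if $U\subseteq S$. In that case exactly one
such path has increasing labels: it inserts the elements of $S\setminus U$ from
smallest to largest. When it inserts $j$, all larger elements already present
belong to $U$. So this path is a route whenever $|U|\le d$, which proves (a)
and (b).

At most $d+1$ active arcs enter any set. The rounds $j>k$ need no
communication, so together they cost each processor $O((d+1)2^m)$ time, as does
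copying $s$. In a round $j\le k$, the processors work in disjoint neighboring
pairs. An active arc $S\to S+j$ within a given pair is determined by
$S\setminus K$, a set of at most $d$ elements of $V\setminus K$. There are at
most $1+m^d$ such sets, since each nonempty one is the set of entries of a
$d$-tuple. As $m\ge1$, these $k$ rounds cost $O(km^d)$.
\end{proof}

\subsection{Computing $F(S)$ and $H(S)$}

\begin{theorem}\label{thm:FH}
Given the weights $A_j(S)$, all values of $F$ and $H$ can be computed in time
$O(n(2^m+k))$, with $O(1)$ additional words per set.
\end{theorem}

\begin{proof}
Assign to $S$ the \emph{stage}
\[
\tau(S)=|S\cap K|+\sum_{j\in S\setminus K}2^{\,j-k-1}\ \in\ \{0,\dots,2^m+k-1\}.
\]
Sets with the same owner have different stages, and $\tau$ strictly increases
along every arc. Start with $F(\emptyset)=H(V)=1$ and all other entries zero.
To compute $F$, take the stages in increasing order, and in stage $\tau(S)$
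perform
\[
F(S+j)\gets F(S+j)+F(S)A_j(S)\qquad\text{for all } j\notin S.
\]
To compute $H$, take them in decreasing order, and in stage $\tau(S)$ perform
\[
H(S)\gets H(S)+A_j(S)H(S+j)\qquad\text{for all } j\notin S.
\]
Each value is complete before it is passed along an arc, so the results satisfy
(\ref{eq:FH}). Within a stage, let all processors go through $j=1,\dots,n$
together. For each $j$, a processor takes part in at most one update. Hence a
stage costs $O(n)$.
\end{proof}

\subsection{Overall Algorithm}

Algorithm~\ref{alg:main} evaluates the formulas of Section~2 in turn. Products
of functions are pointwise.

\begin{algorithm}[ht]
\caption{ParaREBEL, revised: all edge posteriors on $2^k$ processors}
\label{alg:main}
\textbf{Assumption:} values indexed by $S$ are stored on processor $S\cap K$.
\begin{algorithmic}[1]
\State Each processor lists the active arcs entering its sets, by scanning each
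set from $n$ down to $1$.
\State \textbf{for} each $v\in V$:\quad $A_v\gets q_v\cdot\Up(B_v)$
\State Compute $F$ and $H$ by Theorem~\ref{thm:FH}.
\For{each $v\in V$}
  \State Compute $W_v$ by (\ref{eq:W}).
  \State $e\gets\Down\bigl(B_v\cdot\Down(W_v)\bigr)$
  \State \textbf{for} each $u\ne v$:\quad output
  $P(u\to v\mid D)=e(\{u\})/e(\emptyset)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Time and Space Complexity}

\begin{theorem}\label{thm:main}
For all $d\ge1$ and $0\le k<n$, Algorithm~\ref{alg:main} computes the exact
posteriors of all $n(n-1)$ edges on the $k$-$D$ hypercube in time
$O((d+1)n2^{n-k}+kn(n-k)^d)$ and space $O(n2^{n-k})$ per processor. The implied
constants are absolute.
\end{theorem}

\begin{proof}
\emph{Correctness.} Line~2 computes (\ref{eq:A}) by Theorem~\ref{thm:zeta}(a).
By Theorem~\ref{thm:zeta}(b), the inner call in line~6 gives the inner sum of
(\ref{eq:E}) for $|U|\le d$. Its other entries are multiplied by $B_v(U)=0$.
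The outer call therefore gives $e(T)=E_v(T)$ for $|T|\le d$, and line~7 is
(\ref{eq:post}).

\emph{Time.} The $3n$ transforms cost $O(n((d+1)2^m+km^d))$. Line~1 costs
$O(n2^m)$, and line~3 costs $O(n(2^m+k))$. For each $v$, line~5 uses only arcs
with label $v$ and costs $O(2^m)$. Line~7 uses only the arcs
$\emptyset\to\{u\}$ and costs $O(n)$, where $n=m+k\le 2^m+k$. Thus everything
outside the transforms costs $O(n(2^m+k))$, which is within the bound for the
transforms.

\emph{Space.} Each set carries $n$ weights, at most $n$ list entries, and
$O(1)$ further values, since the arrays of lines~5 and~6 are reused for each
$v$. Processor $\emptyset$ can emit the results as they are produced. If they
are to be kept, we store $P(u\to v\mid D)$ with the set $\{u\}$, which adds
fewer than $n$ values to that set. Each processor therefore uses $O(n2^m)$
words.
\end{proof}

\section{Discussion and Conclusions}

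Algorithm~\ref{alg:main} departs from the printed ParaREBEL in three places.
The binary order of the stages in Theorem~\ref{thm:FH} is only a convenience.
The other two changes affect the bound.

First, the downward transform of \citet[Algorithm~5]{C14} takes the rounds in
the order $j=1,\dots,n$, and in round $j$ it treats every $S$ with
$|S\cap\{1,\dots,j\}|\le d$. For $j\le k$, all $2^{n-k}$ sets on processor
$\emptyset$ pass this test, and each receives an addition. Over the $n$ calls,
this processor spends $\Omega(kn2^{n-k})$ time. For fixed $d$ and $k=n/2$, that
is $\Omega(n^22^{n/2})$, whereas (\ref{eq:goal}) allows only $O(n2^{n/2})$. The
proof of their Theorem~4 loses the term $k2^{n-k}$ at the step that replaces
the subtracted quantities $2^{n-i}\sum_{r\le d}\binom ir$ by their upper bound
$2^n$. With the rounds reversed, each processor first reduces its data locally
and then communicates at most $1+m^d$ values per round.

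Second, their $n(n-1)$ separate reductions contribute a term $kn^2$, which is
not covered by (\ref{eq:goal}) when, for example, $k=n-1$ and $d$ is fixed. The
outer call of $\Down$ in line~6 forms all the sums for one node $v$ at once,
together with the normalizing constant $P(D)$.

With these changes, the time and space bounds of \citet{C14} hold throughout
their stated range, and $d$ need not be constant. The proof uses only a path
decomposition, the fact that at most $d+1$ active arcs enter a set, and a
schedule that increases along arcs. Our results concern operation counts in the
hypercube model; we have not measured the effect of the changes on an
implementation.

\end{document}
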